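\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}

\title{Asymptotically Optimal Convergence Order\\ of Zeroth-Order Subspace Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In each iteration, a subspace Newton method observes a function of $n$ variables only on an $m$-dimensional affine subspace. We determine how fast any method with this restriction can converge on strongly convex functions with Lipschitz gradient and Hessian. With exact observations, and as $\varepsilon\to0$, the optimal number of iterations is
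\[
(1+o(1))\,\frac{n^2}{(m+1)(m+2)\ln(n/m)}\,\ln\ln\frac1\varepsilon ,
\]
where $o(1)$ vanishes as $n/m\to\infty$. The lower bound holds for randomized methods that choose their subspaces adaptively, have unlimited memory, and receive the entire restriction of the function to each subspace. It is attained by a finite-difference Shamanskii method that stores a full Hessian estimate and fixes its sketches in advance. Both bounds extend to several subspaces or points per iteration. For $\sqrt n\le m=o(n)$, they show that sampling in one subspace takes asymptotically twice as many iterations as placing the same number of finite-difference points freely.
\end{abstract}

\noindent\textbf{Index Terms---} Zeroth-order optimization, subspace Newton methods, sketching, oracle lower bounds, order of convergence.

\section{Introduction}

When only function values are available, a Newton step in $n$ variables costs about $n^2/2$ evaluations. Subspace methods reduce this cost by working in $m\ll n$ directions at a time \cite{RSN,SSCN}. Berglund, Khirirat and Wang \cite{BKW} proposed the zeroth-order randomized subspace Newton (ZO-RSN) method, which estimates a sketched gradient and Hessian from about $m^2/2$ values. For strongly convex problems and sketches drawn from the Hessian's eigenvectors, they bound its iteration count by a multiple of $(n/m)\ln(1/\varepsilon)$. Under the same assumptions, the dependence of Newton's method on the accuracy is $\ln\ln(1/\varepsilon)$. This raises the question of how much of Newton's speed can be recovered from subspace information.

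Fuji, Poirion and Takeda \cite{FPT} showed that their random subspace Newton method in general converges only linearly. However, that result concerns one update rule, whose step stays in the sampled subspace. A method with memory can assemble a full Hessian from its sketches and reuse it for many steps. Such reuse goes back to Shamanskii \cite{Sham}. Its efficiency without derivatives was computed by Brent \cite{Brent}, and it underlies recent lazy Newton methods \cite{DCJ}. These results do not say whether a better choice of subspaces could be faster.

Several lower bounds are known for other oracles. Brent, Winograd and Wolfe \cite{BWW} found the optimal order for root-finding in one variable. Arjevani, Shamir and Shiff \cite{ASS} showed that deterministic methods with full Hessians need a $\ln\ln(1/\varepsilon)$ term. Zhang \emph{et al.} \cite{ZCLZ} treat lazy Hessians for convex problems, where the rates are polynomial in $1/\varepsilon$. For exact function values, Kerger \cite{Kerger} proved a nearly quadratic bound in $n$ for deterministic nonsmooth optimization. The closest work is that of Dorn \emph{et al.} \cite{Dorn}. They prove that randomized methods need $\Omega(n^2)$ values on quadratics at high accuracy, and $\Omega(n\ln(1/\varepsilon))$ values on smooth strongly convex functions. The first bound does not grow as $\varepsilon\to0$, and the second does not hold with a Lipschitz Hessian.

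In this paper, we prove a lower bound for all methods that observe the objective on one or several subspaces per iteration, and we match its leading constant. For one subspace per iteration, the factor $\ln(1/\varepsilon)$ in \cite{BKW} can be improved to $\ln\ln(1/\varepsilon)$, but the factor $n/m$ must then grow to order $(n/m)^2/\ln(2n/m)$. The results assume exact observations and concern the limit $\varepsilon\to0$ in a fixed dimension. The leading constants match as $n/m\to\infty$. The lower bound is the main contribution. The matching method combines Shamanskii's iteration with a theorem on subspace arrangements \cite{CCG}.

\subsection{Notation}

The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The gradient and Hessian of $f$ are $g$ and $H$. The orthogonal projection onto a linear space $U$ is $\Pi_U$. An \emph{$m$-flat} is a set $\{y+S\lambda:\lambda\in\R^m\}$ with $y\in\R^n$, $S\in\R^{n\times m}$ and $S^TS=I$. A $0$-flat is a point. The polynomials of degree at most two on $\R^n$ form a space $\cQ$ of dimension $N=\binom{n+2}{2}$.

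The letter $c$ denotes positive absolute constants. The letter $C$ denotes positive constants that may depend on the parameters $n,m,p,\mu,L_1,L_2,\nu$ introduced below. Both may change from line to line.

\section{Problem Formulation}

We minimize a function $f:\R^n\to\R$ with minimizer $x^*$ and minimum $f^*$. Fix $0<\mu<L_1$ and $L_2>0$, and let $\cF$ be the class of functions that satisfy the following assumption.

\begin{assumption}
The function $f$ is three times continuously differentiable, $\mu I\preceq H(x)\preceq L_1I$ for all $x$, the Hessian is $L_2$-Lipschitz, and $\|x^*\|\le1$.
\end{assumption}

These functions meet the hypotheses of \cite{BKW}. In particular, the Hessian bounds imply relative smoothness and relative convexity.

\subsection{Subspace Methods}

\begin{definition}
Let $0\le m<n$ and $p\ge1$ be integers. In iteration $k=1,2,\ldots$, an \emph{$(m,p)$-method} chooses $p$ flats of dimension $m$, receives the whole function $\lambda\mapsto f(y+S\lambda)$ for each of them, and outputs $x_k\in\R^n$. The point $x_0$, the flats and the outputs are Borel functions of a random seed and of the answers received so far. Answers lie in the space of continuous functions on $\R^m$, with locally uniform convergence.
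\end{definition}

RSN and ZO-RSN are $(m,1)$-methods whenever their sketches are computed from a seed and from past observations. So are methods that minimize exactly over subspaces or use sketched derivatives of higher order. A $(0,p)$-method evaluates $f$ at $p$ points in parallel.

Let $k_{m,p}(\varepsilon)$ be the least $k$ for which some $(m,p)$-method has $\mathbb{E}[f(x_k)-f^*]\le\varepsilon$ for every $f\in\cF$. Our bounds involve two numbers:
\begin{equation}\label{eq:MR}
M=\frac{(n+1)(n+2)}{p(m+1)(m+2)},\qquad R=\min\Big\{M,\ \frac{n+2}{m+2}\Big\}.
\end{equation}
Roughly, a Hessian costs $M$ iterations, and $R$ gradients can be obtained for the same cost. For $p=1$, we have $R=(n+2)/(m+2)$.

\section{A Zeroth-Order Subspace Shamanskii Method}

Flats through a common point reveal overlapping information. The first lemma shows that suitably placed flats avoid this loss. A set of $N$ points is \emph{unisolvent} if no nonzero element of $\cQ$ vanishes on it.

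\begin{lemma}\label{lem:design}
If $2m<n$, then some unisolvent set $P\subset\R^n$ is covered by $\lceil N/\binom{m+2}{2}\rceil$ flats of dimension $m$.
\end{lemma}

Fix such a set. Let $\tilde H(y,\alpha)$ be the Hessian of the quadratic that interpolates $f$ on $y+\alpha P$. Let $\tilde g(y,\alpha)$ be the forward-difference gradient on the points $y,y+\alpha e_1,\ldots,y+\alpha e_n$. Any $m+1$ points lie in an $m$-flat, so these estimates cost at most
\[
\lceil M\rceil\qquad\text{and}\qquad B=\Big\lceil\frac{n+1}{p(m+1)}\Big\rceil
\]
iterations, respectively. The directions of the flats do not depend on $y$ or $\alpha$. For an integer $t\ge1$ and an error bound $r$, one cycle of the method is
\begin{equation}\label{eq:cycle}
y_{i+1}=y_i-\tilde H(y_0,r)^{-1}\tilde g(y_i,r^{t+1}),\qquad i=0,\ldots,t-1.
\end{equation}

\begin{lemma}\label{lem:cycle}
There is a constant $\Gamma\ge1$, depending only on $P,\mu,L_1,L_2$, with the following property. If $f\in\cF$, $\|y_0-x^*\|\le r$ and $0<\Gamma r\le1/2$, then \eqref{eq:cycle} is well defined and $\|y_t-x^*\|\le r(\Gamma r)^t$.
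\end{lemma}

Algorithm~\ref{alg} repeats this cycle. Its output in each iteration is the latest point computed. Unlike ZO-RSN, it stores an $n\times n$ matrix and takes steps outside the current subspace.

\begin{algorithm}[ht]
\caption{Zeroth-order subspace Shamanskii method}\label{alg}
\begin{algorithmic}
\State $y\gets0$, \ $r\gets1/(2\Gamma)$, \ $\alpha\gets\mu r/(\sqrt nL_1)$
\For{$i=1,\ldots,\lceil(L_1/\mu)\ln(2/r)\rceil$}
  \State $y\gets y-\tilde g(y,\alpha)/L_1$
\EndFor
\Loop
  \State Run \eqref{eq:cycle} from $y_0=y$
  \State $y\gets y_t$, \ $r\gets r(\Gamma r)^t$
\EndLoop
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}

Our main theorem gives one distribution of objectives that is hard for every method at every iteration.

\begin{theorem}\label{thm:lower}
Suppose that $R\ge8$, let $\nu\ge3$ be an integer, and put
\[
T=\lfloor(1-1/\ln R)M\rfloor,\qquad \omega=c\,\nu R(\ln R)^3,
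\]
where $c$ is a sufficiently large absolute constant. There are a constant $C$ and a distribution on the $\nu$ times continuously differentiable functions in $\cF$ with the following property. For every $(m,p)$-method, with probability at least $0.99$ over $f$ and the seed,
\begin{equation}\label{eq:lower}
f(x_k)-f^*\ge\exp\big(-C\omega^{k/T}\big)\qquad\text{for all }k\ge0.
\end{equation}
With no condition on $R$, the same statement holds for $T=1$ and $\omega=3\nu-2$.
\end{theorem}

Thus no method can guarantee an R-order of convergence above $\omega^{1/T}$ per iteration. For fixed $\nu$, the logarithm of this number is $(1+o(1))(\ln R)/M$ as $R\to\infty$. The next theorem shows that this is attainable.

\begin{theorem}\label{thm:upper}
Let $2m<n$, $t\ge1$ and $0<\varepsilon\le0.01$. For every $f\in\cF$, Algorithm~\ref{alg} returns a point with $f(x)-f^*\le\varepsilon$ after a number of iterations that does not depend on $f$ and is at most
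\[
\frac{\lceil M\rceil+tB}{\ln(t+1)}\,\ln\ln\frac1\varepsilon+C_t ,
\]
where $C_t$ does not depend on $\varepsilon$.
\end{theorem}

\begin{corollary}\label{cor:sharp}
If $R\ge8$ and $0<\varepsilon\le0.01$, then
\[
\Big|k_{m,p}(\varepsilon)-\frac{M}{\ln R}\ln\ln\frac1\varepsilon\Big|
\le c\,\frac{\ln\ln R}{\ln R}\cdot\frac{M}{\ln R}\ln\ln\frac1\varepsilon+C .
\]
Moreover, for all $1\le m<n$ and all $\varepsilon$ that are sufficiently small in terms of $n,m,\mu,L_1,L_2$,
\[
k_{m,1}(\varepsilon)=\Theta\Big(\frac{(n/m)^2}{\ln(2n/m)}\ln\ln\frac1\varepsilon\Big),
\]
with absolute implied constants.
\end{corollary}

Algorithm~\ref{alg} needs at most $\binom{m+2}{2}$ values on each flat, and its sketches are fixed in advance. Hence neither adaptive sketches nor exact subspace minimization can improve the leading term.

The finite-difference stencil of ZO-RSN has $\binom{m+2}{2}$ points, including its base point. We can compare the best subspace method with the best method that places this many points freely.

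\begin{corollary}\label{cor:two}
Let $m\ge1$ and $p=\binom{m+2}{2}$. As $\varepsilon\to0$, the lower and upper limits of $k_{m,1}(\varepsilon)/k_{0,p}(\varepsilon)$ are both
\[
(1+o(1))\min\Big\{2,\ \frac{\ln n}{\ln(n/m)}\Big\},
\]
where $o(1)$ vanishes as $n/m\to\infty$. In particular, both are $2+o(1)$ for $\sqrt n\le m=o(n)$.
\end{corollary}

These two oracles return the same number of linear measurements of a quadratic. Counting measurements therefore cannot prove Theorem~\ref{thm:lower}, and the proof has to use the geometry of the flats.

The proof has three steps. First, we perturb a known quadratic by a random quadratic of size $h$. We show that the Hessian directions left undetermined by the queries nearly preserve the ellipsoid of uncertainty about the minimizer (Lemma~\ref{lem:tangent}). This holds simultaneously for all choices of the next few flats, which removes the effect of adaptivity among them. Second, a trace inequality shows that the ellipsoid cannot shrink by many powers of $h$ while many such directions remain (Lemma~\ref{lem:trace}). In $T$ iterations, the error stays above $h^d$ with $d=O(R\ln^3R)$. Third, we nest these perturbations at decreasing scales.

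\section{Examples}

Table~\ref{tab} evaluates $M/\ln R$ in several cases. The first row applies to methods built from exact line searches. The second uses the initial sketch size in the experiments of \cite{BKW}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|}\hline
Information per iteration & Coefficient of $\ln\ln(1/\varepsilon)$\\ \hline
One line & $n^2/(6\ln n)$\\ \hline
One $3$-flat & $n^2/(20\ln n)$\\ \hline
One $m$-flat, $m\to\infty$, $m=o(n)$ & $(n/m)^2/\ln(n/m)$\\ \hline
$p$ points, $1\le p\le n$ & $n^2/(2p\ln n)$\\ \hline
$p$ points, $n\le p=o(n^2)$ & $n^2/(2p\ln(n^2/p))$\\ \hline
\end{tabular}
\caption{Optimal coefficients on $\cF$, up to a factor $1+o(1)$ as $n\to\infty$.}\label{tab}
\end{table}

\section{Conclusions}

For strongly convex functions with Lipschitz gradient and Hessian, we have determined the high-accuracy iteration complexity of methods with exact access to one subspace per iteration. The bounds match up to absolute constants for every subspace dimension, and in the leading constant as $n/m\to\infty$. Our proof does not give a useful estimate of the additive constant $C$. It therefore leaves open the accuracy at which this regime begins.

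\begin{thebibliography}{99}
\bibitem{RSN} R. M. Gower, D. Kovalev, F. Lieder and P. Richt\'arik, ``RSN: Randomized subspace Newton,'' \emph{NeurIPS}, 2019.
\bibitem{SSCN} F. Hanzely, N. Doikov, P. Richt\'arik and Yu. Nesterov, ``Stochastic subspace cubic Newton method,'' \emph{ICML}, 2020.
\bibitem{BKW} E. Berglund, S. Khirirat and X. Wang, ``Zeroth-order randomized subspace Newton methods,'' \emph{ICASSP}, 2022. arXiv:2202.04612.
\bibitem{FPT} T. Fuji, P.-L. Poirion and A. Takeda, ``Randomized subspace regularized Newton method for the unconstrained non-convex optimization,'' arXiv:2209.04170.
\bibitem{Sham} V. E. Shamanskii, ``A modification of Newton's method,'' \emph{Ukrainian Math. J.}, vol. 19, 1967.
\bibitem{Brent} R. P. Brent, ``Some efficient algorithms for solving systems of nonlinear equations,'' \emph{SIAM J. Numer. Anal.}, vol. 10, pp. 327--344, 1973.
\bibitem{DCJ} N. Doikov, E. M. Chayti and M. Jaggi, ``Second-order optimization with lazy Hessians,'' \emph{ICML}, 2023.
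\bibitem{BWW} R. Brent, S. Winograd and P. Wolfe, ``Optimal iterative processes for root-finding,'' \emph{Numer. Math.}, vol. 20, pp. 327--341, 1973.
\bibitem{ASS} Y. Arjevani, O. Shamir and R. Shiff, ``Oracle complexity of second-order methods for smooth convex optimization,'' \emph{Math. Program.}, vol. 178, 2019.
\bibitem{ZCLZ} X. Zhang, L. Chen, C. Liu and J. Zhang, ``Near-optimal convex optimization with lazy second-order oracles,'' arXiv:2610.03222, 2026.
\bibitem{Kerger} P. Kerger, ``Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values,'' arXiv:2607.13335, 2026.
\bibitem{Dorn} Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa and A. Gasnikov, ``Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems,'' arXiv:2610.00345, 2026.
\bibitem{CCG} E. Carlini, M. V. Catalisano and A. V. Geramita, ``Subspace arrangements, configurations of linear spaces and the quadrics containing them,'' \emph{J. Algebra}, vol. 362, 2012. arXiv:0909.3802.
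\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.
\bibitem{YC} Y. Yomdin and G. Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Math. 1834, Springer, 2004.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:design}}

We use \cite[Proposition 3.1]{CCG} in the case of equal dimensions: if $s\ge2$, $2m<n$ and $s\binom{m+2}{2}\ge\binom{n+2}{2}$, then no quadric in complex projective $n$-space contains $s$ generic linear spaces of dimension $m$.

Take $s=\lceil N/\binom{m+2}{2}\rceil\ge2$. Consider the linear map that sends $\phi\in\cQ$ to the polynomials $\lambda\mapsto\phi(y_i+S_i\lambda)$, $i=1,\ldots,s$. Its matrix has entries that are polynomial in the $y_i$ and $S_i$. By the cited result, it has rank $N$ for generic complex $y_i,S_i$. Some $N\times N$ minor is therefore a nonzero polynomial, so the rank is $N$ for almost all real $y_i,S_i$. Fix such a choice with all $S_i$ of full column rank. The evaluations at points of the resulting flats span the dual of $\cQ$. Choose $N$ of these points whose evaluations form a basis. \qed

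\section{Proofs of Lemma \ref{lem:cycle} and Theorem \ref{thm:upper}}

At each $z\in P$, the function $z\mapsto f(y+\alpha z)$ differs from its quadratic Taylor polynomial by at most $L_2\alpha^3\|z\|^3/6$. Since $P$ is unisolvent, this gives the first of the bounds
\[
\|\tilde H(y,\alpha)-H(y)\|\le C_PL_2\alpha,\qquad \|\tilde g(y,\alpha)-g(y)\|\le\sqrt nL_1\alpha/2 ,
\]
where $C_P$ depends only on $P$. The second follows from Taylor's theorem in each coordinate. Put
\[
\Gamma=\big(2(2+C_P)L_2+\sqrt nL_1\big)/\mu\ge1 .
\]
If $\Gamma r\le1/2$, then $\tilde H=\tilde H(y_0,r)\succeq(\mu/2)I$. Suppose that $\|y_i-x^*\|\le r(\Gamma r)^i$ for some $i<t$. Write $g(y_i)=\bar H(y_i-x^*)$, where $\bar H$ is the average of $H$ on the segment from $x^*$ to $y_i$. This segment lies within $2r$ of $y_0$, so $\|\tilde H-\bar H\|\le(2+C_P)L_2r$. Since $r^{t+1}\le r^2(\Gamma r)^i$,
\[
\|y_{i+1}-x^*\|\le\frac2\mu\Big((2+C_P)L_2r\|y_i-x^*\|+\frac{\sqrt nL_1}{2}r^{t+1}\Big)\le r(\Gamma r)^{i+1}.
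\]
This proves Lemma~\ref{lem:cycle}.

A step in the first loop of Algorithm~\ref{alg} changes the error from $\|y-x^*\|$ to at most $(1-\mu/L_1)\|y-x^*\|+\sqrt n\alpha/2$. The loop therefore ends with error at most $r/2+\sqrt n\alpha L_1/(2\mu)=r$. Each cycle replaces $\Gamma r$ by $(\Gamma r)^{t+1}$ and costs at most $\lceil M\rceil+tB$ iterations. After $j$ cycles, $f(y)-f^*\le(L_1/2)\,4^{-(t+1)^j}$. Theorem~\ref{thm:upper} follows. \qed

\section{Lemmas \ref{lem:tame}--\ref{lem:trace}}

\subsection{Derivatives of semialgebraic maps}

We use three standard facts \cite[Chapters 2, 3, 6 and 7]{vdD}.
\begin{itemize}
\item[(F1)] A set defined from polynomial equations and inequalities by Boolean operations and real quantifiers is semialgebraic. If $W\subset\R^a\times\R^b$ is semialgebraic, then there is a semialgebraic map on its projection to $\R^a$ whose graph lies in $W$.
\item[(F2)] A semialgebraic map with domain $Z\subset\R^N$ is defined and continuously differentiable in a neighbourhood of Lebesgue-almost every point of $Z$.
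\item[(F3)] For a semialgebraic family of functions of one variable, there is a number $C_0$ such that the domain of each member splits into at most $C_0$ points and open intervals, on each of which the function is continuous and monotone.
\end{itemize}
The following consequence is an estimate of a type familiar from quantitative Sard theorems \cite{YC}.

\begin{lemma}\label{lem:tame}
Let $\xi$ be a semialgebraic map on $Z\subset\R^a\times\R^N$ with $\|\xi\|\le1$, and let $\zeta\in\R^N$ be standard Gaussian. There is a constant $C_\xi$ such that, for all $\eta\in\R^a$ and $h>0$,
\[
\Pr\big[(\eta,\zeta)\in Z\ \text{and}\ \|D_\zeta\xi(\eta,\zeta)\|>1/h\big]\le C_\xi h .
\]
\end{lemma}

\begin{proof}
For each $\eta$, the derivative exists almost everywhere on the domain by (F2). By (F3), the integral of $|\partial\xi_l/\partial\zeta_i|$ along any line parallel to the $i$th axis, within the domain, is at most $2C_0$. Here $C_0$ does not depend on $\eta$ or on the line. The one-dimensional Gaussian density is below $1$. Fubini's theorem thus bounds $\mathbb{E}[\mathbf 1_Z\|D_\zeta\xi\|]$ uniformly in $\eta$, and Markov's inequality completes the proof.
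\end{proof}

\subsection{A randomly perturbed quadratic}\label{sec:quad}

Write $\theta\in\cQ$ as $\theta(z)=a+b^Tz+\frac12z^TEz$ with $E$ symmetric. Identify $\cQ$ isometrically with $\R^N$ using $\|\theta\|^2=a^2+\|b\|^2+\|E\|_F^2$. Fix $0<h\le1/64$ and a symmetric matrix $A_0$ with $\|A_0-I\|\le1/4$. Put
\[
q(z)=\tfrac12z^TA_0z+h\theta(z),\qquad A=A_0+hE .
\]
Call $\theta$ \emph{regular} if $\|\theta\|\le h^{-1/2}$. A standard Gaussian $\theta$ is regular with probability at least $1-Nh$. For regular $\theta$, the minimizer of $q$ is $z^*=-hA^{-1}b$, and
\begin{equation}\label{eq:regular}
\tfrac12I\preceq A\preceq2I,\qquad\|z^*\|\le\tfrac14 .
\end{equation}
Define the linear map $G:\cQ\to\R^n$ by $G\phi=\nabla\phi(z^*)$. It acts as the identity on the linear coefficients, so $GG^T\succeq I$. Differentiating $\nabla q(z^*)=0$ gives
\begin{equation}\label{eq:Dz}
D_\theta z^*=-hA^{-1}G .
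\end{equation}

In the next lemma, the exceptional event does not depend on $Y$. The set $Y$ may therefore be chosen with full knowledge of $\theta$. The differentiation in the proof is the one behind Terracini's classical lemma on secant varieties.

\begin{lemma}\label{lem:tangent}
Fix $\bar\theta\in\cQ$ and linear subspaces $U,V\subset\cQ$. Let $\theta=\bar\theta+\Pi_U\zeta$ with $\zeta$ standard Gaussian. Outside an event of probability at most $Ch$, where $C$ depends only on $n$, the following holds if $\theta$ is regular.

Let $Y\subset\R^n$ be any set, and put $V_Y=\{\psi\in V:\psi=0\text{ on }Y\}$. If $\phi\in V_Y$ and $\nabla\phi=0$ on $Y\cup\{z^*\}$, then for all $w\in\R^n$,
\begin{equation}\label{eq:tangent}
\|\Pi_UG^TA^{-1}(\nabla^2\phi)w\|\le h^{-2}\|\phi\|\,\|\Pi_{V_Y}G^Tw\| .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\theta$ is regular and that $Y,\phi,w$ violate \eqref{eq:tangent}. Put $\xi=\Pi_{V_Y}G^Tw$. By scaling $\phi$ and $w$, we may assume that
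\begin{equation}\label{eq:w1}
\|\phi\|=1,\qquad\|\xi\|\le1,\qquad\|\Pi_UG^TA^{-1}(\nabla^2\phi)w\|>h^{-2}.
\end{equation}
This is also possible when $\xi=0$. The functional $\psi\mapsto w^T\nabla\psi(z^*)-\langle\xi,\psi\rangle$ vanishes on $V_Y$. On $V$ it is therefore a linear combination of evaluations at $s\le N$ points $y_i\in Y$, possibly with $s=0$:
\begin{equation}\label{eq:w2}
w^T\nabla\psi(z^*)=\langle\xi,\psi\rangle+\sum_{i=1}^s\gamma_i\psi(y_i)\qquad\text{for all }\psi\in V.
\end{equation}
In addition,
\begin{equation}\label{eq:w3}
\phi\in V,\quad\nabla\phi(z^*)=0,\quad\phi(y_i)=0,\quad\nabla\phi(y_i)=0\qquad(i=1,\ldots,s).
\end{equation}

It suffices to bound, for each fixed $s\le N$, the probability that $\theta$ is regular and some tuple $(w,\xi,\phi,(\gamma_i),(y_i))$ satisfies \eqref{eq:w1}--\eqref{eq:w3}. These conditions are jointly semialgebraic in the tuple, in $\zeta$, and in the parameters $\eta=(A_0,h,\bar\theta,\Pi_U,\Pi_V)$. Their description depends only on $n$ and $s$. By (F1), we can select a tuple as a semialgebraic function of $(\eta,\zeta)$ on the set $Z$ where one exists.

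Fix $\eta$. By (F2), the selection is defined and differentiable near almost every $\zeta_0$ with $(\eta,\zeta_0)\in Z$. In \eqref{eq:w2}, fix $\psi$ to be the polynomial $\phi$ selected at $\zeta_0$, and differentiate at $\zeta_0$ in a direction $\dot\zeta$. By \eqref{eq:w3}, all terms containing $\dot w$, $\dot\gamma_i$ or $\dot y_i$ vanish. Using \eqref{eq:Dz}, we are left with
\[
-h\,w^T(\nabla^2\phi)A^{-1}G\Pi_U\dot\zeta=\langle\dot\xi,\phi\rangle .
\]
Now \eqref{eq:w1} gives $\|D_\zeta\xi\|>1/h$. This holds at almost every such $\zeta_0$, so Lemma~\ref{lem:tame} gives $\Pr[(\eta,\zeta)\in Z]\le Ch$.
\end{proof}

\subsection{A trace inequality}

\begin{lemma}\label{lem:trace}
Let $J,K\ge1$ be integers and $0<h\le\min\{1/64,1/(8Jn)\}$. Let $\Sigma_0\succeq\cdots\succeq\Sigma_J\succeq0$ be $n\times n$ matrices with $\Sigma_0\succeq I/2$ and $\|\Sigma_J\|\le h^{6K+6}$. Let $\cK$ be a linear space of symmetric matrices, with subspaces $\cK_1,\ldots,\cK_J$ of codimension at most $\kappa$. Suppose that, for $1\le j\le J$ and $\|X\|_F=1$,
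\begin{align}
X\Sigma_{j-1}X&\preceq h^{-5}\Sigma_{j-1}&&\text{if }X\in\cK,\label{eq:weak}\\
X\Sigma_{j-1}X&\preceq h^{-5}\Sigma_{j}&&\text{if }X\in\cK_j.\label{eq:strong}
\end{align}
Then, for every $\beta>0$,
\[
\dim\cK\le\frac\kappa\beta+4n^2\Big(\beta+\frac{J+1}{K}\Big).
\]
\end{lemma}

\begin{proof}
Put $Q_{\ell,j}=h^{6\ell}(\Sigma_j+h^{6\ell}I)^{-1}$. These matrices lie between $0$ and $I$, increase with $j$ and decrease with $\ell$. By telescoping in $\ell$, there is $\ell\in\{1,\ldots,K\}$ with
\begin{equation}\label{eq:level}
\sum_{j=0}^J\tr(Q_{\ell,j}-Q_{\ell+1,j})\le\frac{(J+1)n}{K}.
\end{equation}
Write $\tau=h^{6\ell}$, $Q_j=Q_{\ell,j}$, $Q_j'=Q_{\ell+1,j}$ and $D_j=Q_j-Q_{j-1}\succeq0$. We have $Q_0\preceq2h^6I$ and $I-Q_J\preceq\Sigma_J/\tau\preceq h^6I$. Hence $D=\sum_{j=1}^JD_j$ satisfies $(1-3h^6)I\preceq D\preceq I$.

Call $j$ \emph{heavy} if $\tr D_j>\beta n$. There are at most $1/\beta$ heavy indices. Let $\cK'$ consist of the elements of $\cK$ that lie in $\cK_j$ for every heavy $j$. Then $\dim\cK'\ge\dim\cK-\kappa/\beta$. Set $\pi(j)=j$ if $j$ is heavy, and $\pi(j)=j-1$ otherwise.

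Take $X\in\cK'$ with $\|X\|_F=1$. The numbers $\tr(XD_jXD_i)$ are nonnegative and symmetric in $i,j$, and $\sum_{i\le j}D_i\preceq Q_j$. Therefore
\begin{equation}\label{eq:half}
\frac34\le(1-3h^6)^2\le\tr(XDXD)\le2\sum_{j=1}^J\tr(XD_jXQ_j).
\end{equation}
Next, $D_j\preceq I-Q_{j-1}\preceq\Sigma_{j-1}/\tau$. Applying \eqref{eq:strong} for heavy $j$ and \eqref{eq:weak} for the others gives
\[
\tr(XD_jXQ'_{\pi(j)})\le\tau^{-1}h^{-5}\tr(\Sigma_{\pi(j)}Q'_{\pi(j)})\le\tau^{-1}h^{-5}\cdot n\tau h^6=nh .
\]
Put $W_j=Q_j-Q'_{\pi(j)}$. Since $Jnh\le1/8$, Eq.~\eqref{eq:half} yields
\begin{equation}\label{eq:quarter}
\frac14\le\sum_{j=1}^J\tr(XD_jXW_j).
\end{equation}
The decomposition $W_j=(Q_j-Q_{\pi(j)})+(Q_{\pi(j)}-Q'_{\pi(j)})$ and Eq.~\eqref{eq:level} show that $W_j\succeq0$ and $\tr W_j\le\beta n+(J+1)n/K$.

Finally, $\tr(XD_jXW_j)=\|W_j^{1/2}XD_j^{1/2}\|_F^2$. On the space of all $n\times n$ matrices, the map $X\mapsto W_j^{1/2}XD_j^{1/2}$ has squared Hilbert--Schmidt norm $\tr W_j\tr D_j$. Summing \eqref{eq:quarter} over an orthonormal basis of $\cK'$ thus gives
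\[
\frac{\dim\cK'}4\le\sum_{j=1}^J\tr W_j\tr D_j\le n^2\Big(\beta+\frac{J+1}K\Big).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

\subsection{One scale}

Consider the following game in the setting of Appendix~\ref{sec:quad}. The polynomial $\theta$ is standard Gaussian. A deterministic Borel strategy knows $A_0$ and $h$. In each of $T$ iterations, it chooses $p$ flats of dimension $m$ and receives the restrictions of $\theta$ to them. After $k$ iterations, it outputs a point $z_k$.

Call a pair of positive integers $(T,d)$ \emph{hard} if there are $C,h_0>0$ such that the following holds for all $h\le h_0$, all admissible $A_0$ and all strategies. With probability at least $1-Ch$, the polynomial $\theta$ is regular, and all queried flats and the points $z_0,\ldots,z_{T-1}$ are at distance greater than $h^d$ from $z^*$.

\begin{lemma}\label{lem:game}
The pair $(1,3)$ is hard. If $R\ge8$ and $T=\lfloor(1-1/\ln R)M\rfloor$, then $(T,d)$ is hard for some $d\le cR(\ln R)^3$.
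\end{lemma}

\begin{proof}
For $T=1$, the point $z_0$ and the flats do not depend on $\theta$. As $m<n$, each lies in a hyperplane $\{z:u^Tz=\sigma\}$ with $\|u\|=1$. Apply Lemma~\ref{lem:tame} to $\xi=(u^Tz^*-\sigma)/h^3$, with parameters $(A_0,h,u,\sigma)$, on the set where $\theta$ is regular and $|\xi|\le1$. By \eqref{eq:regular} and \eqref{eq:Dz}, $\|D_\theta\xi\|\ge h^{-2}/2>1/h$ there. This set thus has probability at most $Ch$, which proves the first claim.

For the second claim, put
\[
\delta=\frac1{\ln R},\quad t_0=1+\Big\lfloor\frac{\delta^2n}{576\,p(m+1)}\Big\rfloor,\quad J=\Big\lceil\frac T{t_0}\Big\rceil,\quad K=\Big\lceil\frac{48(J+1)}\delta\Big\rceil,\quad d=3K+7 .
\]
We have $T/t_0\le M$ and
\[
\frac T{t_0}\le\frac{576\,Mp(m+1)}{\delta^2n}\le\frac{1152}{\delta^2}\cdot\frac{n+2}{m+2}.
\]
Hence $J\le1+1152R/\delta^2$ and $d\le cR/\delta^3$. Assume that $h\le\min\{1/64,1/(8Jn)\}$.

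\emph{Step 1: the conditional law.}
After any fixed number of iterations, let $U$ be the space of quadratics that vanish on all flats queried so far. Given the answers, $\theta$ has the law of $\bar\theta+\Pi_U\zeta$, where $\bar\theta=(I-\Pi_U)\theta$ is known and $\zeta$ is standard Gaussian. This is the usual conditioning argument for adaptive Gaussian measurements. Indeed, the next such space $U'\subset U$ is determined by past answers. The next answer is then equivalent to $(\Pi_U-\Pi_{U'})\theta$, which is conditionally independent of $\Pi_{U'}\theta$.

\emph{Step 2: windows.}
Divide the $T$ iterations into $J$ consecutive windows of at most $t_0$ iterations each. Put $U_0=\cQ$, and let $U_j$ consist of the quadratics that vanish on all flats of the first $j$ windows. Let $V_j$ consist of the elements of $U_{j-1}$ that vanish on the flats of the first iteration of window $j$. Let $Y_j$ be the union of the remaining flats of that window. Then $U_j=(V_j)_{Y_j}$.

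Both $U_{j-1}$ and $V_j$ are determined before any answer in window $j$ is received. By Step 1, Lemma~\ref{lem:tangent} applies conditionally with $U=U_{j-1}$ and $V=V_j$. With probability at least $1-Ch$, therefore, $\theta$ is regular and the conclusion of that lemma holds for all $J$ windows. Step 3 takes place on this event.

\emph{Step 3: the uncertainty cannot collapse.}
Define
\[
\Sigma_j=A^{-1/2}G\,\Pi_{U_j}G^TA^{-1/2}.
\]
These matrices decrease with $j$, and $\Sigma_0\succeq A^{-1}\succeq I/2$. For symmetric $X$, put
\[
\phi_X(z)=\tfrac12(z-z^*)^TA^{1/2}XA^{1/2}(z-z^*).
\]
Then $\nabla\phi_X(z^*)=0$, and $\|\phi_X\|\le3\|X\|_F$ by \eqref{eq:regular}. Let
\[
\cK=\{X:\phi_X\in U_J\},\qquad\cK_j=\{X\in\cK:\nabla\phi_X=0\text{ on }Y_j\}.
\]
Vanishing on an $m$-flat imposes at most $\binom{m+2}2$ linear conditions on a quadratic. Also, $\delta(n+2)\ge2R/\ln R\ge4$. Hence
\begin{equation}\label{eq:dimK}
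\dim\cK\ge\binom{n+1}2-Tp\binom{m+2}2\ge\delta N-(n+1)\ge\frac{\delta N}2>\frac{\delta n^2}4 .
\end{equation}
The gradient of a quadratic is affine, so it vanishes on an $m$-flat once it vanishes at $m+1$ affinely independent points of that flat. The codimension of $\cK_j$ in $\cK$ is thus at most
\[
(t_0-1)p(m+1)n\le\kappa:=\delta^2n^2/576 .
\]

Take $\|X\|_F=1$, and substitute $\phi=\phi_X$ and $w=A^{-1/2}v$ in \eqref{eq:tangent}. The square of the left side is $v^TX\Sigma_{j-1}Xv$. For $X\in\cK_j$, we may take $Y=Y_j$, and the square of the right side is at most $9h^{-4}v^T\Sigma_jv$. For $X\in\cK$, we may take $Y=\emptyset$. Since $V_j\subset U_{j-1}$, the square of the right side is then at most $9h^{-4}v^T\Sigma_{j-1}v$. As $9h\le1$, both \eqref{eq:weak} and \eqref{eq:strong} hold.

If $\|\Sigma_J\|\le h^{6K+6}$, then Lemma~\ref{lem:trace} with $\beta=\delta/48$ gives $\dim\cK\le3\cdot\delta n^2/12$. This contradicts \eqref{eq:dimK}. Hence $\|\Sigma_J\|>h^{6K+6}$, and \eqref{eq:Dz} gives
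\begin{equation}\label{eq:sens}
\|(D_\theta z^*)\Pi_{U_J}\|=h\,\|A^{-1/2}\Sigma_JA^{-1/2}\|^{1/2}>h^{3K+4}/\sqrt2>h^{3K+5}.
\end{equation}

\emph{Step 4: no estimate is close.}
Let $\hat z$ be any Borel function of the answers of all $T$ iterations. Condition on these answers, so that $\theta=\bar\theta+\Pi_{U_J}\zeta$. Apply Lemma~\ref{lem:tame} to $\xi=(z^*-\hat z)/h^{3K+6}$, with parameters $(A_0,h,\bar\theta,\Pi_{U_J},\hat z)$, on the set where $\theta$ is regular and $\|\xi\|\le1$. Inequality \eqref{eq:sens} says that $\|D_\zeta\xi\|>1/h$. The probability that $\theta$ is regular, \eqref{eq:sens} holds and $\|\xi\|\le1$ is therefore at most $Ch$. Together with Steps 2 and 3, this gives
\begin{equation}\label{eq:far}
\Pr\big[\theta\text{ is regular and }\|\hat z-z^*\|>h^{3K+6}\big]\ge1-Ch .
\end{equation}

For each queried flat $F$, let $\hat z_F$ be the minimizer of $q$ on $F$ if it exists and is unique, and $0$ otherwise. This point is a Borel function of the answers. For regular $\theta$, it is the point of $F$ nearest to $z^*$ in the norm defined by $A$. By \eqref{eq:regular}, $\|\hat z_F-z^*\|\le2\operatorname{dist}(F,z^*)$. Apply \eqref{eq:far} to the $pT$ points $\hat z_F$ and to $z_0,\ldots,z_{T-1}$. Since $h\le1/2$, a union bound completes the proof.
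\end{proof}

\subsection{All scales}

Let $(T,d)$ be a hard pair and put $\omega_0=1+(\nu-1)d$. By Lemma~\ref{lem:game}, it suffices to prove \eqref{eq:lower} with $\omega_0$ in place of $\omega$. Multiplying all functions by a constant, we may assume that $\mu<1<L_1$. Successive perturbations that preserve earlier answers appear in \cite{BWW}, and nested random perturbations appear in \cite{Dorn}. Here each perturbation is a whole random quadratic.

\emph{The objective.}
Fix an infinitely differentiable function $\chi$ that equals $1$ for $\|z\|\le1/2$ and $0$ for $\|z\|\ge1$. For a sufficiently small $r_1>0$, set
\[
h_j=r_j^{\nu-1},\qquad r_{j+1}=r_jh_j^d=r_j^{\omega_0}.
\]
Let $\theta_1,\theta_2,\ldots$ be independent standard Gaussian elements of $\cQ$. Let $\mathcal R_j$ be the event that $\|\theta_i\|\le r_i^{-1/2}$ for all $i\le j$, and put $\mathcal R=\bigcap_j\mathcal R_j$. Start from $f_0(x)=\|x\|^2/2$. On $\mathcal R_{j-1}$, let $\bar x_j$ be the minimizer of $f_{j-1}$, and define
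\[
f_j(x)=f_{j-1}(x)+r_j^{\nu+1}\,(\chi\theta_j)\Big(\frac{x-\bar x_j}{r_j}\Big).
\]
On $\mathcal R_j$, all derivatives of $f_j-f_{j-1}$ of order at most $\nu$ are bounded by $Cr_j^{1/2}$. The sum of these bounds tends to zero with $r_1$. For small $r_1$, it follows inductively that $\|\nabla^2f_j-I\|\le1/4$ on $\mathcal R_j$, so the minimizers exist. It also follows that, on $\mathcal R$, the limit $f=\lim_jf_j$ is $\nu$ times continuously differentiable and belongs to $\cF$. Our distribution is the law of $f$ given $\mathcal R$. It does not depend on the method.

Let $\cB_j$ be the closed ball with centre $\bar x_j$ and radius $r_j$. We show by induction that, on $\mathcal R_{j-1}$, the function $f_{j-1}$ is quadratic on $\cB_j$. This is clear for $j=1$. Suppose that it holds for $j$, and let $A_0$ be the Hessian on that ball. For $\|z\|\le1/2$,
\[
f_j(\bar x_j+r_jz)=f_{j-1}(\bar x_j)+r_j^2\big(\tfrac12z^TA_0z+h_j\theta_j(z)\big).
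\]
The expression in parentheses is the quadratic $q$ of Appendix~\ref{sec:quad}. Since $h_j\le r_j$, the polynomial $\theta_j$ is regular on $\mathcal R_j$. The minimizer $z_j^*$ of $q$ then has norm at most $1/4$, and $\bar x_{j+1}=\bar x_j+r_jz_j^*$. As $r_{j+1}\le r_j/4$,
\begin{equation}\label{eq:nest}
\cB_{j+1}\subset\{x:\|x-\bar x_j\|\le r_j/2\},
\end{equation}
which completes the induction.

On $\mathcal R$, the balls are nested, so $f=f_j$ outside $\cB_{j+1}$. The gradients of the $f_j$ converge uniformly, so $x^*=\lim_j\bar x_j$. By \eqref{eq:nest}, $\|x^*-\bar x_{j+1}\|\le r_{j+1}/2$ for every $j$.

\emph{The run of a method.}
Fix an $(m,p)$-method. Call iterations $(j-1)T+1,\ldots,jT$ \emph{block $j$}. Consider an auxiliary run in which block $j$ is answered using $f_j$, for as long as $\mathcal R_{j-1}$ holds.

Condition on the seed and on $\theta_1,\ldots,\theta_{j-1}$, and suppose that $\mathcal R_{j-1}$ holds. This fixes $f_{j-1}$, $\bar x_j$ and the history before block $j$. The restriction of $f_j$ to a flat $F$ is then determined by the restriction of $\theta_j$ to $(F-\bar x_j)/r_j$. After this change of coordinates, block $j$ is a strategy in the game with $h=h_j$. Also, $\Pr[\|\theta_j\|>r_j^{-1/2}]\le Nr_j$. With conditional probability at least $1-Cr_j$, therefore, $\mathcal R_j$ holds and the ball $\cB_{j+1}$ is avoided by all flats of block $j$ and by all $x_k$ with $(j-1)T\le k<jT$.

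The constant $C$ does not depend on $j$, on $r_1$ or on the method. Choose $r_1$ so small that $C\sum_jr_j\le0.01$. The events just described then hold for all $j$ with probability at least $0.99$. Their intersection is contained in $\mathcal R$, so its probability given $\mathcal R$ is also at least $0.99$.

On this intersection, $f=f_j$ on every flat of block $j$. By induction on the iteration, the auxiliary run coincides with the run on $f$. For $j=\lfloor k/T\rfloor+1$, we obtain $\|x_k-x^*\|\ge r_{j+1}/2$. Strong convexity now gives
\[
f(x_k)-f^*\ge\frac\mu8\,r_1^{2\omega_0^{\,j}}\ge\exp\big(-C\omega_0^{k/T}\big),
\]
which proves the theorem. \qed

\section{Proofs of Corollaries \ref{cor:sharp} and \ref{cor:two}}

Take $\nu=3$ in Theorem~\ref{thm:lower}. If a method has expected error at most $\varepsilon$ on every $f\in\cF$ after $k$ iterations, then $\varepsilon\ge0.99\exp(-C\omega^{k/T})$. Hence
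\begin{equation}\label{eq:klower}
k_{m,p}(\varepsilon)\ge\frac T{\ln\omega}\ln\ln\frac1\varepsilon-C .
\end{equation}
Let $R\ge8$. Then $T\ge M(1-1/\ln R-1/R)$ and $\ln\omega\le\ln R+3\ln\ln R+c$. For the upper bound, note that $2m<n$ and $B\le\lceil M/R\rceil\le2M/R$. In Theorem~\ref{thm:upper}, the choice $t=\lceil R/\ln R\rceil$ gives
\[
\lceil M\rceil+tB\le M\Big(1+\frac3R+\frac2{\ln R}\Big),\qquad\ln(t+1)\ge\ln R-\ln\ln R .
\]
This proves the first claim of Corollary~\ref{cor:sharp}.

Now let $p=1$ and $1\le m<n$. Then $M=\Theta((n/m)^2)$ and $R=\Theta(n/m)$, so the same estimates prove the second claim when $R\ge8$. If $R<8$, then $n/m<24$. The last statement of Theorem~\ref{thm:lower} gives \eqref{eq:klower} with coefficient $1/\ln7$. For the upper bound, put $m'=\min\{m,\lfloor(n-1)/2\rfloor\}$. Every $m'$-flat lies in an $m$-flat, so we may apply Theorem~\ref{thm:upper} with $m'$ and $t=1$. Its coefficient is bounded by an absolute constant.

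For Corollary~\ref{cor:two}, both oracles have the same value of $M$ in \eqref{eq:MR}. Their values of $R$ are $(n+2)/(m+2)$ for the subspace oracle and $\min\{M,(n+2)/2\}$ for the point oracle. Both tend to infinity with $n/m$. By Corollary~\ref{cor:sharp}, the lower and upper limits of the ratio are
\[
(1+o(1))\,\frac{\ln\min\{M,(n+2)/2\}}{\ln((n+2)/(m+2))}=(1+o(1))\min\Big\{2,\ \frac{\ln n}{\ln(n/m)}\Big\},
\]
as claimed. \qed

\end{document}
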